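\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\INPUT}{\item[\textbf{input}]}
\newcommand{\OUTPUT}{\item[\textbf{output}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mi}{^{\setminus i}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

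\title{One Bag Suffices: Assumption-free Stability without Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging stabilizes an algorithm by averaging its fits on subsamples. Many outputs cannot be averaged, and averaging can destroy properties such as sparsity or the validity of a $p$-value. We show that the average can be replaced by a single subsampled fit. The result is stable on every data set and has exactly the distribution of the base algorithm on a slightly smaller sample, so it inherits every statistical guarantee at that sample size. For every compact metric space of outputs, we determine up to a universal constant the best stability compatible with this property. It equals the rate of bagging multiplied by a truncation of Talagrand's $\gamma_2$ functional. For finitely many outputs we also determine the optimal number of refits. Extensions give a single kernel predictor, or a single decision tree, that is stable at every test point.
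\end{abstract}

\section{Introduction}

An algorithm is stable if deleting one observation rarely changes its output by much. This property underlies generalization bounds \citep{BE}, jackknife prediction intervals \citep{BCRT} and the reproducibility of data analyses \citep{Yu}. It cannot in general be verified from limited data \citep{KB}, but it can be imposed. \citet{SBWa} proved that bagging \citep{Breiman} stabilizes every algorithm with bounded predictions, on every data set.

Bagging changes the object being reported. An average of trees is no longer a small tree, and an average of sparse vectors need not be sparse. An average of $p$-values is in general valid only after doubling \citep{VW}. For labels and selected models, the existing assumption-free methods return a set of candidates \citep{SBWc,ASW}. The broader aim, as \citet{BS} describe it, is to make an arbitrary algorithm stable while keeping its good performance. We study the strongest form of that aim: \emph{can an algorithm be made stable without changing the distribution of its output at all?}

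\subsection{Preview of Main Results}

\begin{definition}[Exact version---informal]
An algorithm $\tA$ that uses $n$ observations is an \emph{exact version} of an algorithm $\A$ that uses $m<n$ observations if their outputs have the same law under every distribution of i.i.d.\ data.
\end{definition}

An exact version has the same level, power, coverage, false discovery rate and sparsity as $\A$, and the same risk under every loss. Its only statistical cost is the $k=n-m$ extra observations. Running $\A$ on one random bag of size $m$ gives an exact version, but it may be completely unstable. We show that the random bag can be chosen in a better way.

\begin{theorem}[Main result---informal]
Let $m\ge n/2$. Every algorithm with outputs in a compact metric space $\W$ has an exact version whose expected leave-one-out perturbation, on every data set, is
\[
\lesssim\ \frac{\Gamma_k(\W)}{\sqrt{k}},\qquad\text{where}\quad
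\Gamma_k(\W)=\sup\{\gamma_2(V):V\subseteq\W,\ |V|\le 2^k\}.
\]
For every $\W$, there is an algorithm for which no exact version does better by more than a universal constant factor.
\end{theorem}

Section~\ref{sec:guar} defines $\gamma_2$ and treats all $m<n$. Our results include the following.
\begin{itemize}
\item For outputs in $[0,1]$, one selected fit satisfies the same bound in expectation as bagging.
\item For $K$ possible outputs and $B$ refits, the optimal probability that the output changes at all is of order $\min\{1,\sqrt{\log K/k}+\sqrt{K/B}\}$.
\item The overhead $k$ needed for a given level of stability does not grow with $m$.
\item For kernel predictors, one selected fit is stable at every test point, with no dependence on dimension.
\end{itemize}

\section{Stability and Exact Versions}

A data set $\D=(Z_1,\dots,Z_n)$ has entries in a standard Borel space $\mathcal Z$, and $\D\mi$ omits the $i$th entry. An algorithm is a measurable map from a data set and a seed $\xi\sim\mathrm{Unif}[0,1]$ to a metric space $(\W,d)$. We take $\W$ to be compact unless stated otherwise. Algorithms need not be symmetric. The letters $c,C$ denote positive universal constants.

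\begin{definition}[\citealp{SBWa,SBWb}]\label{def:stab}
Write $w=\A(\D;\xi)$ and $w\mi=\A(\D\mi;\xi)$. The algorithm is \emph{$(\varepsilon,\delta)$-stable}, or respectively \emph{$\beta$-stable in expectation}, if every data set of size $n$ satisfies
\[
\frac1n\sum_{i=1}^n\P_\xi\{d(w,w\mi)>\varepsilon\}\le\delta,
\qquad\text{respectively}\qquad
\frac1n\sum_{i=1}^n\E_\xi\,d(w,w\mi)\le\beta .
\]
\end{definition}

Both runs use the same seed. Our construction relies on this feature of the definition.

\begin{definition}\label{def:exact}
Fix $1\le m<n$. We call $\tA$ an \emph{exact version} of $\A$ if, for every distribution $P$ and i.i.d.\ draws $Z_1,Z_2,\ldots$ from $P$,
\[
\tA\big((Z_1,\dots,Z_n);\xi\big)\ \stackrel{d}{=}\ \A\big((Z_1,\dots,Z_m);\xi\big).
\]
\end{definition}

This definition does not require $\tA$ to subsample, or to treat $\A$ as a black box. Throughout, we write
\[
k=n-m,\qquad p=\frac mn,\qquad N=\min\{m,k\},\qquad \sigma=\frac{\sqrt N}{k}.
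\]
Then $p\le\sigma\sqrt N$ and
\[
\frac{p}{n(1-p)}\le\sigma^2\le\frac{2p}{n(1-p)} .
\]
Thus $\sigma$ is, up to a constant, the rate that \citet{SBWa} obtain for bagging. When $m\ge n/2$ it equals $k^{-1/2}$.

\section{Bag Selection and its Variants}\label{sec:alg}

A \emph{bag} $r$ is a uniformly random ordered tuple of $m$ distinct indices, and $\D_r$ is the corresponding subsample. Let $\mu_\D$ be the law of $\A(\D_r;\xi)$ for fixed $\D$. Bagging reports the mean of $\mu_\D$. We report a draw from $\mu_\D$, and use the seed to coordinate the draws across data sets.

The distributions $\mu_\D$ and $\mu_{\D\mi}$ can be at total variation distance $p$ for every $i$, so the draws cannot always be made to coincide. However, for most $i$ the two distributions give nearly the same masses to the cells of any coarse partition. We therefore choose the output from coarse to fine.

Fix nested finite Borel partitions $\cP_0=\{\W\},\cP_1,\dots,\cP_J$ that do not depend on the data. Split the seed into three independent parts. The first supplies independent $\mathrm{Exp}(1)$ variables $e_F$, called \emph{clocks}, one for each cell $F$ at each level. The second supplies the bags and base seeds, and the third supplies the final draw.

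\begin{algorithm}[h]
\caption{Bag Selection $\tA_B$}\label{alg:sel}
\begin{algorithmic}
\INPUT Base algorithm $\A$; data set $\D$; bag size $m$; number of bags $B$; partitions $\cP_0,\dots,\cP_J$
\STATE Compute $w^{(b)}=\A(\D_{r^{(b)}};\xi^{(b)})$ for $b=1,\dots,B$, with independent bags and seeds
\STATE Let $\hat\mu$ be the empirical distribution of these fits, and let $F_0=\W$
\FOR{$j=1,\dots,J$}
\STATE $F_j=\argmin\{e_F/\hat\mu(F):\ F\in\cP_j,\ F\subseteq F_{j-1}\}$
\ENDFOR
\OUTPUT $w^{(b)}$, where $b$ is uniform on $\{b:w^{(b)}\in F_J\}$
\end{algorithmic}
\end{algorithm}

We call each minimization a \emph{race}. The limiting rule $\tA_\infty$ uses $\mu_\D$ in place of $\hat\mu$, and finishes with a draw from $\mu_\D(\cdot\mid F_J)$.

\begin{proposition}\label{prop:exact}
For every $B\in\{1,2,\dots,\infty\}$ and every $\D$ with at least $m$ entries, $\tA_B(\D;\xi)$ has law $\mu_\D$. Consequently, $\tA_B$ is an exact version of $\A$.
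\end{proposition}

The choice of $B$ therefore affects only stability. For $\W=[0,1]$ there is a simpler variant, \emph{quantile selection}. It reads $U\sim\mathrm{Unif}[0,1]$ from the seed, independently of the bags, and returns the $\lceil UB\rceil$th smallest fit.

\section{Stability Guarantees for Bag Selection}\label{sec:guar}

We give upper bounds first and then show that they cannot be improved. All proofs are in Appendix~\ref{app}.

\subsection{Main Result: Guarantee in Any Compact Metric Space}

We begin with two guarantees that have explicit constants. Terms involving $B$ vanish when $B=\infty$.

\begin{theorem}\label{thm:finite}
Let $\A$ be any algorithm.
\begin{itemize}
\item[(i)] If $J=1$ and $\cP_1$ has $K$ cells of diameter at most $\varepsilon$, then $\tA_B$ is $(\varepsilon,\delta)$-stable with
\[
\delta=\min\big\{2p,\ \sigma\sqrt{2\log K}\big\}+2\sqrt{K/B}.
\]
\item[(ii)] If $\W=[0,1]$, then quantile selection is an exact version of $\A$ and is $\beta$-stable in expectation with
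\[
\beta=\sqrt{\frac{1}{4(n-1)}\cdot\frac{p}{1-p}}+\frac1{\sqrt B}.
\]
\end{itemize}
\end{theorem}

The sharp bound in a general space uses all scales at once. For a finite metric space $V$, Talagrand's functional is
\[
\gamma_2(V)=\inf\ \max_{v\in V}\ \sum_{j\ge0}2^{j/2}\diam\cQ_j(v).
\]
The infimum runs over nested partitions $(\cQ_j)$ of $V$ with $|\cQ_0|=1$ and $|\cQ_j|\le2^{2^j}$, and $\cQ_j(v)$ denotes the cell containing $v$. Define
\[
\Gamma_N(\W)=\sup\{\gamma_2(V):\ V\subseteq\W,\ |V|\le2^N\}.
\]

\begin{theorem}\label{thm:upper}
There are partitions, depending only on $\W$, $m$ and $n$, such that for every algorithm $\A$, bag selection $\tA_\infty$ is $\beta$-stable in expectation with
\[
\beta= C\,\sigma\,\Gamma_N(\W).
\]
The same holds for $\tA_B$ once $B$ exceeds a threshold depending only on $\W$, $m$ and $n$.
\end{theorem}

\subsubsection{Examples of Output Spaces}

Take $m\ge n/2$ and $B=\infty$.

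\medskip\noindent\emph{Hypothesis tests.}
Every test has a version with exactly the same level and power whose decision changes with probability at most $\sqrt{2\log2/k}$. With $10^4$ extra observations this is below $1.2\%$, however large $m$ is.

\medskip\noindent\emph{Variable selection.}
Suppose $\A$ selects at most $s$ of $M$ variables. It has a version with the same false discovery rate and power whose selected set changes with probability at most $\sqrt{2s\log(eM/s)/k}$. Thus the conflict between sparsity and uniform stability found by \citet{XCM} does not arise under Definition~\ref{def:stab}.

\medskip\noindent\emph{Classifiers.}
Suppose $\A$ returns a member of a class of VC dimension $v$, and $d$ is the probability of disagreement under a given test distribution. The covering bound of \citet{Haussler} and Dudley's entropy integral give $\Gamma_N\le C\sqrt v$. Hence $\beta\le C\sqrt{v/k}$, and the output remains in the class.

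\medskip\noindent\emph{Subsets of a Hilbert space.}
By the majorizing measure theorem \citep{Talagrand}, $\sup_N\Gamma_N(\W)$ is comparable to the Gaussian width of $\W$. Combined with the lower bound below, this shows that exact versions attain the rate $k^{-1/2}$ of bagging if and only if the Gaussian width is finite.

\subsection{Tightness of the Guarantees}

The next theorem applies to every exact version, including those designed with full knowledge of $\A$ and unlimited computation. For all lower bounds we assume $|\mathcal Z|\ge n+1$.

\begin{theorem}\label{thm:lower}
Fix $\W$ and $1\le m<n$.
\begin{itemize}
\item[(i)] There is an algorithm for which every exact version that is $\beta$-stable in expectation has
\[
\beta\ge c\,\sigma\,\Gamma_N(\W).
\]
\item[(ii)] Suppose $\W$ contains $K\ge2$ points at pairwise distances greater than $2\varepsilon$. There is an algorithm for which every $(\varepsilon,\delta)$-stable exact version has
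\[
\delta\ge c\min\big\{p,\ \sigma\sqrt{\log K}\big\}.
\]
\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) match for every compact metric space and every pair $m<n$.

We turn to the number of refits. A \emph{$B$-call rule} has access to $\A$ only through at most $B$ adaptively chosen calls on $m$-point subsamples of its input.

\begin{theorem}\label{thm:calls}
Suppose $\W$ contains $K\ge2$ points at pairwise distances greater than $2\varepsilon$. If a $B$-call rule turns every algorithm into an $(\varepsilon,\delta)$-stable exact version, then
\[
\delta\ge c\,p\min\big\{1,\sqrt{K/B}\big\}.
\]
\end{theorem}

For $K$ possible outputs, $\varepsilon=0$ and $m\ge n/2$, the best $\delta$ that a $B$-call rule can guarantee is therefore of order
\[
\min\Big\{1,\ \sqrt{\frac{\log K}{n-m}}+\sqrt{\frac KB}\Big\},
\]
and Algorithm~\ref{alg:sel} attains it. The cost in data is logarithmic in $K$, while the worst-case cost in computation is linear in $K$.

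\section{Extensions}

The next two results concern classes of prediction functions too large for Theorem~\ref{thm:upper} to be useful in the supremum norm. As in \citet{SBWa}, we ask for stability of the prediction at each fixed test point $x$. The model is chosen without knowledge of $x$. The last result concerns algorithms that subsample repeatedly.

\subsection{Kernel Predictors}

Let both the output $w$ and the test point $x$ lie in the unit ball of a separable Hilbert space, and let the prediction be $\langle w,x\rangle$. This covers every method that returns a function of bounded norm in a reproducing kernel Hilbert space with a bounded kernel, however the function is trained. We say that an algorithm is \emph{$(\varepsilon,\delta)$-stable at every test point} if Definition~\ref{def:stab} holds with $d(w,w')=|\langle w-w',x\rangle|$ for each $x$.

\begin{theorem}\label{thm:kernel}
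Let $\varepsilon,\delta\in(0,1)$. Every algorithm with outputs in the unit ball has an exact version that is $(\varepsilon,\delta)$-stable at every test point, provided
\[
\varepsilon\delta\ge C\sigma\sqrt{\log(2/\delta)} .
\]
In infinite dimension, there is an algorithm for which every such version has $\delta\ge c\min\{p,\sigma/\varepsilon\}$.
\end{theorem}

The version is $\tA_\infty$, with a partition formed by random hyperplanes read from the seed.

\subsection{A Single Decision Tree}

\citet{Breiman} noted that bagging trees gives up their interpretability. That sacrifice is not needed for stability. Represent a tree of depth $L$ as a complete binary tree with one of $K$ labels at each node. A label specifies a splitting rule at an internal node and a prediction at a leaf. The \emph{decision path} of $x$ is the sequence of $L+1$ labels that $x$ encounters.

Given any tree learner $\A$, we build one tree from the root down. At each node we choose a label by a race with fresh clocks. The weights are the conditional probabilities, under $\mu_\D$, of that node's label given the labels already chosen for its ancestors.

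\begin{theorem}\label{thm:tree}
For every $\D$ and $x$, the decision path of $x$ in this tree has the same law as in a tree drawn from $\mu_\D$. Moreover,
\[
\frac1n\sum_{i=1}^n\P_\xi\big\{\text{the decision path of $x$ differs between $\D$ and $\D\mi$}\big\}
\le (L+1)\sqrt{\frac{2\log K}{k}} .
\]
\end{theorem}

The joint law of different branches may change, so this is not an exact version. Its expected risk still equals that of $\A$ on $m$ observations, for every loss and test distribution. The bound depends on the depth rather than the number of leaves, so it is informative even for balanced trees with $n$ leaves.

\subsection{Algorithms that Subsample Repeatedly}

Consider an algorithm that runs for $T$ rounds. In each round it draws a fresh bag of size $m$ and computes one of $K$ messages from the bag, the earlier messages and fresh randomness. Its output is a function of the messages. Stochastic gradient boosting over a finite dictionary has this form. So does any optimizer that stores $\log_2K$ bits and makes one pass over a fresh bag in each round.

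\begin{theorem}\label{thm:rounds}
For each of the following values of $\delta$, there is a $(0,\delta)$-stable algorithm whose output has the same law as the original on every data set:
\begin{itemize}
\item[(i)] $\delta=T\big(\sigma\sqrt{2\log K}+2\sqrt{K/B}\big)$, using $B$ evaluations of each round;
\item[(ii)] $\delta=4\sqrt{nT\log K}\,/\,k$, with no bound on computation.
\end{itemize}
\end{theorem}

No extra observations are needed here. With half-sampling, part (ii) gives $\delta=8\sqrt{T\log K/n}$, with no condition on the loss or the step size.

\section{Discussion and Related Work}

\subsection{What Does Averaging Contribute?}

In a Hilbert space, bagging is stable at level $\sigma\diam(\W)$ in every dimension \citep{SBWb}. Our results show that preserving the distribution of the output costs precisely the additional factor $\Gamma_N(\W)/\diam(\W)$, up to a constant. This factor is bounded on the real line. It is of order $\sqrt{\min\{s,N\}}$ for a Euclidean ball of dimension $s$.

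Averaging also reduces variance and removes dependence on the seed. An exact version can do neither. Its output varies with the seed as much as a single subsampled fit does, so the seed should be fixed before the data are examined.

\subsection{Prior Work}

The assumption-free guarantees of \citet{SBWa,SBWb} and \citet{BS} concern averages. The inflated argmax \citep{SBWc,ASW} converts an average of discrete outputs into a set, and guarantees that the sets computed from $\D$ and $\D\mi$ usually intersect. That bound does not depend on $K$, but it does not produce a single output or preserve its law. \citet{CLB} study the trade-off between stability and minimax accuracy in estimation. \citet{LRSS} make real-valued black boxes differentially private, which requires perturbing the output.

Several of our tools are established ones.
\begin{itemize}
\item The race is a form of correlated sampling \citep{KT,AS}, which \citet{Holenstein} combined with an entropy bound. Hierarchical versions appear in \citet{KT}, \citet{Charikar} and \citet{LA}.
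\item Correlated sampling is also used to obtain replicability, meaning agreement across independent samples \citep{ILPS,Bun}. The proof of Theorem~\ref{thm:calls} adapts the idea behind lower bounds for replicable coin problems \citep{ILPS,HIKLY}.
\item Inequality~\eqref{eq:KL} below is the simplest case of entropic independence \citep{Anari}. \citet{AAV} chain information bounds to control generalization.
\item \citet{FS} and \citet{Blanc} compose average leave-one-out divergence bounds over adaptive rounds, the latter for subsampled queries. Their work is the closest to Theorem~\ref{thm:rounds}.
\item The hyperplane sketch in Theorem~\ref{thm:kernel} follows \citet{KNR} and \citet{Charikar}.
\end{itemize}
Finally, \citet{VY} measure average sensitivity by the transport distance between output laws, and design algorithms for specific problems. \citet{HY} do this for decision trees. Our results apply to an arbitrary given algorithm.

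\subsection{Conclusion}

Every procedure with a compact output space can be reproduced in law by a stable procedure that has a bounded number of extra observations, and $\Gamma_N$ determines how many are needed. Two questions remain open. Our lower bounds use exact equality of laws, and we do not know how much can be gained by allowing a small error. We also do not know whether finite VC dimension suffices for an exact version that is stable at every test point, rather than on average over a given test distribution.

\appendix
\section{Proofs}\label{app}

Write $\avg_i$ for an average over the indices of the data set, and abbreviate $\mu=\mu_\D$ and $\mu\mi=\mu_{\D\mi}$. Note that $\mu\mi$ is the law of $\A(\D_r;\xi)$ given $i\notin r$.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:race}
Let $a,b$ be probability vectors on a finite set, and let $(e_y)$ be i.i.d.\ $\mathrm{Exp}(1)$. Then $\argmin_ye_y/a_y$ has law $a$, and it differs from $\argmin_ye_y/b_y$ with probability at most $\|a-b\|_1$.
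\end{lemma}

\begin{proof}
The first claim is the usual property of competing exponentials. Both races select $y$ if $e_y/(a_y\wedge b_y)<e_z/(a_z\vee b_z)$ for all $z\ne y$. This event has probability at least $(a_y\wedge b_y)/\sum_z(a_z\vee b_z)$. Summing over $y$ and writing $\tau=\|a-b\|_1/2$, the races agree with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$.
\end{proof}

\begin{lemma}\label{lem:del}
For every Borel set $F$ with $\mu(F)=\alpha$,
\[
\avg_i|\mu\mi(F)-\mu(F)|\le\alpha\min\big\{2p,\ \sigma\sqrt{2\log(1/\alpha)}\big\}.
\]
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Let $\cE$ be the event $\A(\D_r;\xi)\in F$, and let $u$ be uniform on $[n]$. Define the probability vectors
\[
q_i=\P\{i\notin r\mid\cE\}/k,\qquad q_i'=\P\{i\in r\mid\cE\}/m .
\]
Bayes' rule gives
\begin{equation}\label{eq:bayes}
\mu\mi(F)=\alpha\,nq_i,
\end{equation}
so the quantity to be bounded is $\alpha\|q-u\|_1$. Since $u_i\ge(k/n)q_i$, we have $\|q-u\|_1=2\sum_i(q_i-u_i)_+\le2p$.

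Let $X=\prod_{i\notin r}nq_i$. The omitted indices form a uniform $k$-subset, so Maclaurin's inequality gives $\E X\le(\avg_inq_i)^k=1$. By Jensen's inequality,
\begin{equation}\label{eq:KL}
k\KL(q\,\|\,u)=\E[\log X\mid\cE]\le\log\E[X\mid\cE]\le\log(1/\alpha).
\end{equation}
Pinsker's inequality yields $\|q-u\|_1\le\sqrt{2\log(1/\alpha)/k}$. The same argument for the included indices yields $\|q'-u\|_1\le\sqrt{2\log(1/\alpha)/m}$. Since $k(q-u)=-m(q'-u)$, the better of these bounds is $\|q-u\|_1\le\sigma\sqrt{2\log(1/\alpha)}$.
\end{proof}

Summing over a partition $\cP$ and using Jensen's inequality gives
\begin{equation}\label{eq:part}
\avg_i\sum_{F\in\cP}|\mu\mi(F)-\mu(F)|\le\min\big\{2p,\ \sigma\sqrt{2\log|\cP|}\big\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:exact}}

Condition on the bags and fits. By Lemma~\ref{lem:race}, the final cell equals $F$ with probability $\hat\mu(F)$. The selected index is therefore uniform on $[B]$ and independent of the bags and fits, so the output has law $\mu_\D$. The same calculation with $\mu_\D$ handles $B=\infty$. Finally, if $\D\sim P^n$ then $\D_r\sim P^m$. \qed

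\subsection{Proof of Theorem~\ref{thm:finite}}

\emph{(i)} The clocks are independent of the fits in both runs. By Lemma~\ref{lem:race}, the runs select different cells with probability at most $\E\sum_F|\hat\mu(F)-\hat\mu\mi(F)|$. We have
\[
\E\sum_F|\hat\mu(F)-\mu(F)|\le\sum_F\sqrt{\mu(F)/B}\le\sqrt{K/B},
\]
and likewise for $\hat\mu\mi$. The triangle inequality and \eqref{eq:part} complete the proof.

\emph{(ii)} Given the fits, the output has law $\hat\mu$, which proves exactness. Given the fits in both runs, the expected distance between the outputs is $\int_0^1|\hat\mu([0,t])-\hat\mu\mi([0,t])|\,dt$. Each empirical distribution function has expected error at most $1/(2\sqrt B)$ at each $t$. For subbagging with outputs in $[0,1]$ and $B=\infty$, \citet{SBWa} prove that the average absolute leave-one-out perturbation is at most $\sqrt{p/(4(n-1)(1-p))}$. Apply this to the base algorithm $\one\{\A\le t\}$ and integrate over $t$. \qed

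\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $\W$ has at least two points. Put $M_0=1$ and $M_j=2^{2^j}$ for $j\ge1$. Let $h$ be the first index with $M_h\ge2^N$, so that $N\le2^h\le2N$.

\emph{Step 1: Choosing the partitions.}
If $|\W|\le2^N$, let $V=\W$. Otherwise, build a set $V$ of $2^N$ points by repeatedly adding a point farthest from those already chosen. Let $\rho=\max_wd(w,V)$. Then
\begin{equation}\label{eq:rho}
\rho\sqrt{N/2}\le\gamma_2(V).
\end{equation}
Indeed, in the first case $\rho=0$. In the second, the points of $V$ are at least $\rho$ apart, and any partition with at most $M_{h-1}$ cells has a cell containing two of them.

Choose partitions $(\cQ_j)$ attaining $\gamma_2(V)$ within a factor of two. We may take $\cQ_h$ to consist of singletons. Let $\pi:\W\to V$ be a Borel nearest-point map, and set $\cP_j=\pi^{-1}(\cQ_j)$ for $j\le h$. Let $\cP_{h+1}$ be a finite refinement of $\cP_h$ whose cells have diameter at most $\eta=\sigma\gamma_2(V)$. Set $J=h+1$.

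\emph{Step 2: Locating the first disagreement.}
Let $G\in\cP_{j-1}$ have positive mass under both $\mu$ and $\mu\mi$. Both runs reach $G$ with probability at most $\mu(G)$, and this event is independent of the clocks at level $j$. By Lemma~\ref{lem:race}, the probability that they reach $G$ and then separate is at most
\[
\mu(G)\sum_{F}\Big|\frac{\mu(F)}{\mu(G)}-\frac{\mu\mi(F)}{\mu\mi(G)}\Big|
\le2\sum_{F}|\mu(F)-\mu\mi(F)|,
\]
where $F$ ranges over the cells of $\cP_j$ inside $G$. In that case the outputs are within $\diam\pi(G)+2\rho$ of each other. If the runs never separate, the outputs are within $\eta$. Writing $F^-$ for the parent of $F$, we obtain
\begin{equation}\label{eq:chain}
\avg_i\E\,d(w,w\mi)\le\eta+2\sum_{j=1}^{h+1}\sum_{F\in\cP_j}\big(\diam\pi(F^-)+2\rho\big)\avg_i|\mu(F)-\mu\mi(F)| .
\end{equation}

\emph{Step 3: Summing over scales.}
By \eqref{eq:part} and \eqref{eq:rho}, the terms involving $\rho$ total at most
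\[
4\rho\Big(2p+\sigma\sum_{j=1}^h\sqrt{2\log M_j}\Big)\le C\sigma\rho\sqrt N\le C'\sigma\gamma_2(V).
\]
The remaining terms vanish at $j=h+1$. For $1\le j\le h$ and $\alpha\in[0,1]$,
\[
\alpha\sqrt{2\log(1/\alpha)}\le2\cdot2^{j/2}\,(\alpha+M_j^{-2}).
\]
This is immediate for $\alpha\ge M_j^{-2}$, and follows for smaller $\alpha$ because the left side increases on $[0,e^{-1/2}]$. By Lemma~\ref{lem:del}, the remaining terms total at most
\[
4\sigma\sum_{j=1}^h2^{j/2}\Big(\int\diam\cQ_{j-1}(\pi(w))\,d\mu(w)+\frac{\diam V}{M_j}\Big)\le C\sigma\gamma_2(V).
\]
Here we used the choice of $(\cQ_j)$ and $\diam V\le\gamma_2(V)$. Since $\gamma_2(V)\le\Gamma_N(\W)$, this proves the result for $B=\infty$.

For finite $B$, apply Step 2 conditionally on the fits. As in Theorem~\ref{thm:finite}, this adds at most $C\diam(\W)\sum_j\sqrt{|\cP_j|/B}$ to \eqref{eq:chain}, which is at most $\eta$ for large $B$. \qed

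\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: Exactness determines the conditional law.}
The following is the completeness argument of \citet{Halmos}.

\begin{lemma}\label{lem:complete}
Let $\tA$ be an exact version of $\A$. Let $\D=(z_1,\dots,z_n)$ have distinct entries, and let $\Pi$ be a uniformly random ordering of them. Then $\tA(\Pi;\xi)$ has law $\mu_\D$.
\end{lemma}

\begin{proof}
Draw $n$ points from $P=\sum_i\theta_i\delta_{z_i}$, and fix a Borel set $F$. Consider the probability that $\tA$ returns a point of $F$, and the probability that $\A$ does so on the first $m$ points. Both are homogeneous polynomials of degree $n$ in $\theta$. They agree on the simplex, so they are identical. Their coefficients of $\theta_1\cdots\theta_n$ are $n!\,\P\{\tA(\Pi;\xi)\in F\}$ and $n!\,\mu_\D(F)$.
\end{proof}

Now fix $\D^+=(z_1,\dots,z_{n+1})$ with distinct entries, and put these entries in uniformly random order. Let $w_j$ be the output of $\tA$ after $z_j$ is removed. Let $w_{jl}$ be its output after both $z_j$ and $z_l$ are removed. All these runs share the ordering and the seed. By Lemma~\ref{lem:complete}, $w_j$ has law $\nu_j=\mu_{(\D^+)^{\setminus j}}$. Also, $\avg_j\nu_j=\nu$, where $\nu=\mu_{\D^+}$.

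\emph{Step 2: Constructing a base algorithm from a tree.}
A \emph{separated tree} for a metric $d$ is a finite rooted tree whose leaves are distinct points. Each internal node $v$ has $c_v\ge2$ children and a scale $a_v>0$, subject to two conditions:
\begin{itemize}
\item leaves below different children of $v$ are at distance at least $a_v$;
\item $a_{v'}\le a_v/4$ for each internal child $v'$ of $v$.
\end{itemize}

\begin{lemma}\label{lem:hard}
Take a separated tree with $c_v=2^{b_v}$ for integers $1\le b_v\le N$. Suppose $\sum_va_v\sqrt{b_v}\ge\Lambda$ along every path from the root to a leaf. Then there is an algorithm with values in the leaves such that every exact version satisfies
\[
\avg_{j\ne l}\E\,d(w_j,w_l)\ge\tfrac{3}{64}\,\sigma\Lambda .
\]
\end{lemma}

\begin{proof}
Index the children of $v$ by $\{-1,1\}^{b_v}$. For each internal node $v$ and each $j\in[n+1]$, draw a sign $\zeta_{vj}$ and a block $\ell_{vj}\in[b_v]$, all independent and uniform. For a bag $r$ from $\D^+$, put
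\[
x_j(r)=\frac{\one\{j\notin r\}}{k+1}-\frac1{n+1},\qquad
S_{v\ell}(r)=\sum_{j:\,\ell_{vj}=\ell}\zeta_{vj}\,x_j(r).
\]
On this bag, the base algorithm descends from the root, moving from $v$ to the child $(\operatorname{sign}S_{v\ell}(r))_{\ell\le b_v}$, with $\operatorname{sign}0=1$. It returns the leaf $\A(r)$ that it reaches. On all other data sets it returns a fixed leaf.

For a leaf $t$, let $\omega^{v}(t)$ index the child taken at $v$ on the path to $t$. Define
\[
g_j(t)=\frac38\sum_{v\text{ above }t}a_v\,\zeta_{vj}\,\omega^{v}_{\ell_{vj}}(t).
\]
If the paths to $t$ and $t'$ split at $v$, then
\[
|g_j(t)-g_j(t')|\le\tfrac38\cdot2\cdot\tfrac43a_v\le d(t,t').
\]
Each $w_j$ is almost surely a leaf, so
\begin{align*}
\avg_{j\ne l}\E\,d(w_j,w_l)
&\ge\avg_{j,l}\E\big[g_j(w_j)-g_j(w_l)\big]
=\avg_j\int g_j\,d(\nu_j-\nu)\\
&=\E_r\sum_jx_j(r)\,g_j(\A(r))
=\frac38\,\E_r\sum_{v\text{ above }\A(r)}a_v\sum_{\ell\le b_v}|S_{v\ell}(r)| .
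\end{align*}

We now fix $r$ and average over the signs and blocks. At least $N$ of the numbers $x_j(r)$ share a common absolute value that is at least $1/(2(k+1))\ge1/(4k)$. These are the omitted indices if $k+1\le m$, and the included indices otherwise. Dropping the other independent centered terms gives $\E|S_{v\ell}|\ge\E|X|/(4k)$. Here $X$ is a sum of $N$ independent signs, each retained with probability $1/b_v$.

With $\lambda=N/b_v\ge1$, we have $\E X^2=\lambda$ and $\E X^4\le\lambda+3\lambda^2\le4\lambda^2$. H\"older's inequality gives $\E|X|\ge\sqrt\lambda/2$. Hence
\[
\E\sum_{\ell\le b_v}|S_{v\ell}(r)|\ge\sigma\sqrt{b_v}/8 .
\]
Whether the descent visits $v$ depends only on the variables at the ancestors of $v$, and these are independent of the variables at $v$. The lower bound above therefore has mean at least $\frac3{64}\sigma\Lambda$. Fix signs and blocks that attain at least this value.
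\end{proof}

\emph{Step 3: Part (i).}
We use the tree characterization of $\gamma_2$ \citep[Section~3.1]{Talagrand}: every finite metric space $V$ with at least two points has a separated tree, with leaves in $V$, such that $\sum_va_v\sqrt{\log c_v}\ge c\,\gamma_2(V)$ along every path from the root to a leaf.

Choose $V\subseteq\W$ with $|V|\le2^N$ and $\gamma_2(V)\ge\Gamma_N(\W)/2$. At each internal node of such a tree keep only $2^{b_v}$ children, where $b_v=\lfloor\log_2c_v\rfloor$. Then $\frac12\log c_v\le b_v\le N$, so Lemma~\ref{lem:hard} applies with $\Lambda\ge c\,\Gamma_N(\W)$. On the other hand, stability and the triangle inequality through $w_{jl}$ give $\avg_{j\ne l}\E\,d(w_j,w_l)\le2\beta$.

\emph{Step 4: Part (ii).}
Give the $K$ points the metric $\one\{w\ne w'\}$. Apply Lemma~\ref{lem:hard} to a tree with one internal node, scale $1$, and $b=\min\{N,\lfloor\log_2K\rfloor\}$. Since $\sigma\sqrt N\ge p$, this yields
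\begin{equation}\label{eq:discrete}
\avg_{j\ne l}\P\{w_j\ne w_l\}\ge c\min\big\{p,\ \sigma\sqrt{\log K}\big\}.
\end{equation}
If $w_j\ne w_l$, then one of them is farther than $\varepsilon$ from $w_{jl}$ in the original metric. The left side is therefore at most $2\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:calls}}

Discarding one point if necessary, assume that $K$ is even, and arrange the points in pairs. Draw independent $u_1,\dots,u_{K/2}\sim\mathrm{Unif}[-\frac12,\frac12]$. Let $\theta$ assign masses $(1\pm u_j)/K$ to the $j$th pair. Fix $\D$ with distinct entries, and let the values of $\A$ on its $m$-subsets be i.i.d.\ from $\theta$.

Present $\D$ in uniformly random order, and regard this order as part of the seed. Let $Y$ be the output of the rule on $\D$, and put
\[
\pi_y=\P\{Y=y\mid\xi,\theta\},\qquad v_y=\pi_y(1-\pi_y).
\]
By Lemma~\ref{lem:complete}, $\E[\pi_y\mid\theta]=\theta_y$.

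\emph{Step 1: Stability makes the $v_y$ small.}
Let $Y_i$ be the output with $Z_i$ deleted, rounded to the nearest of the $K$ points. Then $\avg_i\P\{Y\ne Y_i\}\le\delta$. Condition on $(\xi,\theta)$. The variable $Y_i$ is measurable with respect to $\mathcal F_i$, the $\sigma$-field generated by the values of $\A$ on subsets that omit $i$. Conditional expectation minimizes squared error, so
\[
\sum_y\E\Var(\one\{Y=y\}\mid\mathcal F_i)\le2\,\P\{Y\ne Y_i\}.
\]
Take the Hoeffding decomposition of $\one\{Y=y\}$ in the independent values of $\A$. A component contributes its squared norm to $\E\Var(\cdot\mid\mathcal F_i)$ whenever it involves a subset containing $i$. Every nonconstant component does so for at least $m$ indices $i$. Averaging over $i$ and then over $(\xi,\theta)$ gives
\begin{equation}\label{eq:vsmall}
p\sum_y\E v_y\le2\delta .
\end{equation}

\emph{Step 2: Exactness makes the $v_y$ large.}
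Fix $y$ and write $\theta_y=(1+u)/K$, where $u=\pm u_j$. Distinct calls return i.i.d.\ draws from $\theta$. Given the seed, $Y$ is thus a function of $B$ such draws. Their Fisher information for $u$ is $2B/(K(1-u^2))\le8B/(3K)$. By Cauchy--Schwarz, $|\partial_u\pi_y|\le\sqrt{B/K}$.

Let $s=3\pi_y^2-2\pi_y^3$. Then $|s-\pi_y|\le v_y$ and $\partial_us=6v_y\,\partial_u\pi_y$. Integration by parts in $u$ gives $\E[us]=\E[(\frac18-\frac{u^2}2)\,\partial_us]$. Consequently,
\[
\frac1{12K}=\E[u\pi_y]\le\frac12\E v_y+\E[us]\le\Big(\frac12+\frac34\sqrt{B/K}\Big)\E v_y .
\]
Summing over $y$ and using \eqref{eq:vsmall} yields $\delta\ge p/(12+18\sqrt{B/K})$. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

\emph{Upper bound.}
Add two coordinates to form the unit vectors
\[
\bar w=\big(w,\sqrt{1-\|w\|^2},0\big),\qquad\bar x=\big(x,0,\sqrt{1-\|x\|^2}\big),
\]
which satisfy $\langle\bar w,\bar x\rangle=\langle w,x\rangle$. Let $s=\lceil2\pi^2\varepsilon^{-2}\log(8/\delta)\rceil$. From a separate part of the seed, generate independent, jointly measurable isonormal Gaussian processes $G_1,\dots,G_s$. Partition the ball according to the signs of $G_1(\bar w),\dots,G_s(\bar w)$, and run $\tA_\infty$ with $J=1$.

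The proof of Proposition~\ref{prop:exact} does not use compactness. It shows that, given $G=(G_1,\dots,G_s)$, the output has law $\mu_\D$. The rule is therefore exact, and each of $w$ and $w\mi$ is individually independent of $G$. By Lemma~\ref{lem:race} and \eqref{eq:part}, the two runs select different cells with average probability at most $\sigma\sqrt{2s\log2}$. This is at most $\delta/2$ when $C$ is large enough.

Fix $x$, and let $f(w)$ be the fraction of indices $l$ for which $G_l(\bar w)$ and $G_l(\bar x)$ have different signs. For fixed $w$, this is an average of $s$ independent indicators with mean $\arccos\langle w,x\rangle/\pi$. Hoeffding's inequality gives
\[
\P\big\{|\cos(\pi f(w))-\langle w,x\rangle|>\varepsilon/2\big\}\le2e^{-s\varepsilon^2/(2\pi^2)}\le\delta/4 .
\]
By independence, this bound applies to each of the two outputs. When their cells agree, $f(w)=f(w\mi)$. A union bound completes the proof.

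\emph{Lower bound.}
Let $M=\lceil\varepsilon^{-2}\rceil-1\ge\varepsilon^{-2}/2$. By the Varshamov--Gilbert bound, there are $K\ge e^{M/8}$ vectors in $\{\pm M^{-1/2}\}^M$, any two of which differ in at least $M/4$ coordinates. Take the base algorithm behind \eqref{eq:discrete} on these vectors.

If $w_j\ne w_l$, then $|\langle w_j-w_l,x\rangle|=2/\sqrt M>2\varepsilon$ for at least a quarter of the basis vectors $x$. At each such $x$, one of the two predictions differs from that of $w_{jl}$ by more than $\varepsilon$. Averaging the stability condition over the basis vectors bounds the left side of \eqref{eq:discrete} by $8\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

The node that $x$ visits at each depth is determined by the earlier labels on its path. By Lemma~\ref{lem:race}, each label on the path therefore has the same conditional law as under $\mu_\D$. This proves the first claim.

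Let $\lambda$ and $\lambda\mi$ be the laws of the path under $\mu$ and $\mu\mi$. There are at most $K^{L+1}$ paths. Applying \eqref{eq:bayes} and \eqref{eq:KL} to each path $y$ gives
\[
\avg_i\KL(\lambda\mi\,\|\,\lambda)\le\frac1k\sum_y\lambda(y)\log\frac1{\lambda(y)}\le\frac{(L+1)\log K}{k}.
\]
Write $\KL(\lambda\mi\,\|\,\lambda)=\sum_{l=0}^L\kappa_{il}$ by the chain rule. Both runs follow a given initial segment with probability at most its mass under $\lambda\mi$. By Lemma~\ref{lem:race} and the inequalities of Pinsker and Jensen, they first disagree at depth $l$ with probability at most $\sqrt{2\kappa_{il}}$. Cauchy--Schwarz now gives
\[
\avg_i\sum_{l=0}^L\sqrt{2\kappa_{il}}\le\sqrt{2(L+1)\avg_i\KL(\lambda\mi\,\|\,\lambda)}\le(L+1)\sqrt{\frac{2\log K}{k}},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

\emph{(i)} Apply bag selection in each round, with singleton cells and an independent part of the seed. Proposition~\ref{prop:exact} shows that the law of the messages is preserved. If the two runs have agreed so far, their common history is the history of the run on $\D$, which does not depend on $i$. Theorem~\ref{thm:finite}(i) bounds the average probability of a first disagreement in that round. Sum over the rounds.

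\emph{(ii)} We first bound the $\chi^2$ divergence in one round, using the notation of Lemma~\ref{lem:del}. Let $a=(q-u)_+$. The indicators $\one\{i\notin r\}$ are negatively associated \citep{JP}. By Hoeffding's lemma, $X=\sum_ia_i(\one\{i\notin r\}-k/n)$ satisfies $\E e^{tX}\le e^{t^2\|a\|_2^2/8}$ for all real $t$. Jensen's inequality and optimization over $t$ give
\[
k\|a\|_2^2=\E[X\mid\cE]\le\|a\|_2\sqrt{\tfrac12\log(1/\alpha)} .
\]
The negative part is handled in the same way, so $\|q-u\|_2^2\le\log(1/\alpha)/k^2$. By \eqref{eq:bayes}, a message with $K$ possible values satisfies
\[
\avg_i\chi^2(\mu\mi\,\|\,\mu)\le n\log K/k^2 .
\]

Let $\lambda$ and $\lambda\mi$ be the laws of the whole message sequence. Under $\lambda$, the likelihood ratios $R_t$ of the first $t$ messages form a martingale. Its conditional variances are $R_{t-1}^2\chi^2_{it}$, where $\chi^2_{it}$ is the divergence in round $t$ given the history. Let $\tau$ be the first time that $R_t>2$, or $T$ if there is no such time. Since $(1-R_T)_+\le|R_\tau-1|$,
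\[
\tfrac12\|\lambda-\lambda\mi\|_1=\E_\lambda(1-R_T)_+\le\big(\E_\lambda(R_\tau-1)^2\big)^{1/2}\le2\Big(\E_\lambda\sum_{t=1}^T\chi^2_{it}\Big)^{1/2}.
\]
The expectation is under $\lambda$ for every $i$. Averaging over $i$ therefore gives $\avg_i\|\lambda-\lambda\mi\|_1\le4\sqrt{nT\log K}/k$. Select the whole message sequence by one race and apply Lemma~\ref{lem:race}. \qed

\begin{thebibliography}{99}\small
\bibitem[Adrian et~al.(2024)]{ASW} M.~Adrian, J.~A. Soloff and R.~Willett. Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268, 2024.
\bibitem[Anari et~al.(2022)]{Anari} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. \emph{STOC}, 2022.
\bibitem[Angel and Spinka(2019)]{AS} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
\bibitem[Asadi et~al.(2018)]{AAV} A.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
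\bibitem[Barber et~al.(2021)]{BCRT} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Barber and Samworth(2026)]{BS} R.~F. Barber and R.~J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
\bibitem[Blanc(2023)]{Blanc} G.~Blanc. Subsampling suffices for adaptive data analysis. \emph{STOC}, 2023.
\bibitem[Bousquet and Elisseeff(2002)]{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem[Breiman(1996)]{Breiman} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24, 1996.
\bibitem[Bun et~al.(2023)]{Bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem[Chakraborty et~al.(2026)]{CLB} A.~Chakraborty, Y.~Luo and R.~F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
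\bibitem[Charikar(2002)]{Charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[Feldman and Steinke(2018)]{FS} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem[Halmos(1946)]{Halmos} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17, 1946.
\bibitem[Hara and Yoshida(2023)]{HY} S.~Hara and Y.~Yoshida. Average sensitivity of decision tree learning. \emph{ICLR}, 2023.
\bibitem[Haussler(1995)]{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A}, 69, 1995.
\bibitem[Holenstein(2007)]{Holenstein} T.~Holenstein. Parallel repetition: simplifications and the no-signaling case. \emph{STOC}, 2007.
\bibitem[Hopkins et~al.(2024)]{HIKLY} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu and C.~Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
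\bibitem[Impagliazzo et~al.(2022)]{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Joag-Dev and Proschan(1983)]{JP} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 1983.
\bibitem[Kim and Barber(2023)]{KB} B.~Kim and R.~F. Barber. Black-box tests for algorithmic stability. \emph{Information and Inference}, 12, 2023.
\bibitem[Kleinberg and Tardos(2002)]{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{Journal of the ACM}, 49, 2002.
\bibitem[Kremer et~al.(1999)]{KNR} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 8, 1999.
\bibitem[Li and Anantharam(2019)]{LA} C.~T. Li and V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
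\bibitem[Linder et~al.(2025)]{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith and T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
\bibitem[Soloff et~al.(2024a)]{SBWa} J.~A. Soloff, R.~F. Barber and R.~Willett. Bagging provides assumption-free stability. \emph{JMLR}, 25, 2024. arXiv:2301.12600.
\bibitem[Soloff et~al.(2024b)]{SBWb} J.~A. Soloff, R.~F. Barber and R.~Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.
\bibitem[Soloff et~al.(2024c)]{SBWc} J.~A. Soloff, R.~F. Barber and R.~Willett. Building a stable classifier with the inflated argmax. \emph{NeurIPS}, 2024.
\bibitem[Talagrand(2021)]{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Second edition, Springer, 2021.
\bibitem[Varma and Yoshida(2021)]{VY} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. \emph{SODA}, 2021.
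\bibitem[Vovk and Wang(2020)]{VW} V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107, 2020.
\bibitem[Xu et~al.(2012)]{XCM} H.~Xu, C.~Caramanis and S.~Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. \emph{IEEE TPAMI}, 34, 2012.
\bibitem[Yu(2013)]{Yu} B.~Yu. Stability. \emph{Bernoulli}, 19, 2013.
\end{thebibliography}

\end{document}
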